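\documentclass{amsart}

\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}

\def\DBS{\operatorname{DBSCAN}}
\def\HDBS{\operatorname{HDBSCAN}}
\def\core{\operatorname{core}}
\def\diam{\operatorname{diam}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Reconstructing clusterings from subsets of prescribed size]{Reconstructing density based clusterings from subsets of prescribed size}
\author{Claude}
\date{Autonomous unpublished manuscript}

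\begin{abstract}
Garcia-Pulido and Samardzhiev showed that the $\HDBS^*$ hierarchy of a finite $X\subset\R^n$ can be assembled from the reachability graphs of certain subsets of $X$. In the worst case one of their subsets is all of $X$.

We prove that, for density parameter $k$, the subsets can be required to have at most $s$ points for any $s\geq 2k$, and that $2k$ cannot be lowered. In fixed dimension, the average number of extra copies of a point is $O((k^2/s)^{1/n})$ when $s\geq k^2$ and $O((k^2/s)^{1-1/\lceil n/2\rceil})$ when $s\leq k^2$.

For large $k$, examples show that these bounds have the optimal order in the plane, and in every dimension when $s\geq k^2$ or $s=O(k)$. In the remaining cases they are optimal up to a logarithmic factor.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a finite subset of $\R^n$, with $n\geq2$. A density based clustering of $X$ groups together the points that can be joined without leaving the crowded parts of $X$. In $\DBS^*$, a variant of the algorithm of \cite{Ester96}, a point is crowded at scale $\alpha$ if at least $k$ other points lie within distance $\alpha$ of it. $\HDBS^*$ \cite{Campello13,McInnes17} follows the resulting clusters through all scales. Its hierarchy is encoded by a complete weighted graph on $X$, the \emph{reachability graph} (see Section~\ref{sec:prelim}).

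When $X$ is too large to be processed at once, one would like to cover it by small subsets, treat each subset as a dataset in its own right, and combine the results. Garcia-Pulido and Samardzhiev \cite[Theorem 5.10]{GS22} gave an exact construction of this kind. They run $\DBS^*$ at an increasing sequence of scales and remove the interiors of the clusters at each step. The reachability graphs of the extended clusters and of the final remainder then determine the hierarchy of $X$. However, their theorem does not bound the size of these subsets. In their experiment with 125 million points one subset has 85 million points \cite[Section 7.1]{GS22}, and for some datasets the remainder equals $X$ for every choice of scales (see Remark~\ref{rmk:source}).

Other work on exact $\HDBS^*$ has concentrated on running time \cite{deBerg17,Wang21}, on subgraphs that serve several values of $k$ at once \cite{Neto17}, and on parallel computation from blocks of data \cite{Syed15}. To our knowledge, it has not been determined how small the subsets in a reconstruction can be, or how much they must overlap.

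In this article we address both questions. Suppose that each subset may contain at most $s$ points. We measure the overlap by the \emph{redundancy}: the sum of the sizes of the subsets, divided by $|X|$, minus one. This is the analogue for our problem of the tradeoff between reducer size and replication rate in \cite{Afrati13}. Let $\RR_n(k,s)$ be the least redundancy that can be guaranteed for all finite $X\subset\R^n$. If $s<2k$, a reconstruction need not exist (Observation~\ref{obs:threshold}). For every $s\geq 2k$, we prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eqn:main}
\RR_n(k,s)=
\begin{cases}
O\big((k^2/s)^{1/n}\big) & \text{if } s\geq k^2,\\[2pt]
O\big((k^2/s)^{1-1/\lceil n/2\rceil}\big) & \text{if } s\leq k^2.
\end{cases}
\end{equation}
The constants depend only on $n$, and nothing is assumed about the size, spread or distribution of $X$. For instance, the hierarchy of any planar dataset can be reconstructed from $O(|X|/k)$ subsets of at most $2k$ points. Once $s$ exceeds a constant multiple of $k^2$, our subsets are found without computing any clustering, and they serve all the density parameters $1,\ldots,k$ simultaneously (Theorem~\ref{thm:large}).

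We then show that \eqref{eqn:main} is essentially optimal for all $k$ larger than a constant depending on $n$ (Theorems~\ref{thm:lower1} and~\ref{thm:lower2}). It is sharp up to a constant factor if $n=2$, if $s\geq k^2$, or if $s=O(k)$. In the other cases our upper and lower bounds differ by a factor $O(\log(2k^2/s))$. In particular,
\[
\RR_2(k,s)=\Theta\big(\min\{1,k/\sqrt{s}\}\big)\qquad\text{and}\qquad \RR_3(k,2k)=\Theta(\sqrt{k}).
\]
Thus the overlap becomes negligible exactly when $s$ is large compared with $k^2$, although each edge weight depends on only $O(k)$ points.

From \cite{GS22} we take the use of covering cubes and the plan of repeatedly removing the interior of a region while keeping its boundary. Our regions are balls rather than clusters, as in the separator theorem for nearest neighbour graphs \cite{MTTV97}. We choose the balls as in \cite{SW98,HarPeled11} and remove them one at a time, as in quorum clustering \cite{Carmi05}. A separator of the nearest neighbour graph is not enough here, because every subset must compute its own densities and because clusters can merge along edges that are not in that graph. Our main geometric step is to describe a small \emph{seam} that deals with both problems (see Sections~\ref{sec:geometry} and~\ref{sec:large}). For small $s$ we also use the shallow cuttings of Matou\v{s}ek \cite{Matousek92} (see Section~\ref{sec:small}). The examples that give the lower bounds are in Sections~\ref{sec:grid} and~\ref{sec:lines}.

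\section{\texorpdfstring{$\HDBS^*$}{HDBSCAN*} and its reconstructions}\label{sec:prelim}

We mostly follow the notation of \cite{GS22}. We write $d$ for the Euclidean distance, $B_r(x)$ for a closed ball in $\R^n$, and $B_r(A)$ for the set of points at distance at most $r$ from $A$. We abbreviate $S\cap A$ to $S_A$. Throughout, $k$ and $s$ are positive integers, $|X|>k$, and
\[
h=\lceil n/2\rceil .
\]
All constants, including those implicit in $O$, $\Omega$ and $\Theta$, depend only on $n$.

For a weighted graph $G$, the graph $G_\alpha$ has all the vertices of $G$ and the edges of weight at most $\alpha$. In a union of weighted graphs, an edge receives the least of its weights. The complete graph on $Y$ with weight function $\omega$ is denoted by $G(Y,\omega)$.

\subsection{\texorpdfstring{$\HDBS^*$}{HDBSCAN*}}

\begin{defn}
Let $Y\subset X$ and $j\geq1$. The \emph{core distance} of $p\in Y$ and the \emph{reachability distance} of $p\neq q\in Y$, relative to $Y$, are
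\begin{align*}
\core_j^Y(p)&=\inf\{\alpha\geq0:|Y\cap B_\alpha(p)|>j\},\\
\rho_j^Y(p,q)&=\max\{\core_j^Y(p),\core_j^Y(q),d(p,q)\}.
\end{align*}
Both are infinite if $|Y|\leq j$. We omit the superscript when $Y=X$.
\end{defn}

The $\HDBS^*$ \emph{hierarchy} with parameter $j$ consists of the partitions of $X$ into the connected components of $G(X,\rho_j)_\alpha$, for $0\leq\alpha<\infty$. The final clusters are selected from this hierarchy by a persistence score, see \cite[Section 2.2]{GS22}.

For $p\in X$, let $N_k[p]$ consist of $p$ and its $k$ nearest neighbours in $X$, with ties broken arbitrarily. We always have $\rho_j^Y\geq\rho_j$, and
\begin{equation}\label{eqn:exact}
N_k[p]\cup N_k[q]\subset Y\quad\Longrightarrow\quad \rho_j^Y(p,q)=\rho_j(p,q)\text{ for all } j\leq k.
\end{equation}

\subsection{Reconstructing families}

\begin{defn}\label{defn:reconstruct}
Let $\Y$ be a family of subsets, called \emph{pieces}, whose union is $X$. Set
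\[
\F_j(\Y)=\bigcup_{Y\in\Y}G(Y,\rho_j^Y)\qquad\text{and}\qquad \|\Y\|=\sum_{Y\in\Y}|Y|.
\]
We say that $\Y$ \emph{$j$-reconstructs} $X$ if $\F_j(\Y)_\alpha$ and $G(X,\rho_j)_\alpha$ partition $X$ into the same connected components for every $0\leq\alpha<\infty$.

The \emph{redundancy} of $\Y$ is $\|\Y\|/|X|-1$. Let $\RR(X,k,s)$ be the least redundancy of a family that $k$-reconstructs $X$ with pieces of at most $s$ points, or $\infty$ if there is none. Let $\RR_n(k,s)$ be its supremum over all finite $X\subset\R^n$.
\end{defn}

\begin{rmk}\label{rmk:source}
In this language, \cite[Theorem 5.10]{GS22} shows that the extended clusters of the first $i$ iterations, together with the remainder $X_{i+1}$, form a family that $k$-reconstructs $X$. An iteration discards points only if some cluster meets all the cubes of a $3\times\cdots\times3$ block of the grid \cite[Definitions 4.1 and 5.3]{GS22}. A line cannot do so. Hence, if $X$ is collinear, then $X_{i+1}=X$ for every $i$ and every sequence of scales.
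\end{rmk}

Since $\F_j(\Y)_\alpha$ is always a subgraph of $G(X,\rho_j)_\alpha$, the following is immediate.

\begin{obs}\label{obs:paths}
The family $\Y$ $j$-reconstructs $X$ if and only if any $p\neq q\in X$ are joined in $\F_j(\Y)$ by a path with all weights at most $\rho_j(p,q)$. This property is preserved if a piece is replaced by a family that $j$-reconstructs that piece, or if two pieces are replaced by their union.
\end{obs}

By repeatedly uniting two pieces of size at most $s/2$, we can always arrange that there are at most $2\|\Y\|/s+1$ pieces. It is therefore enough to study $\|\Y\|$.

\begin{obs}\label{obs:threshold}
If $s<2k$, then $\RR_n(k,s)=\infty$.
\end{obs}

\begin{proof}
On a line, take $p=0$, $q=1$, and $k-1$ points in each of the intervals $(-1,-\frac12)$ and $(\frac32,2)$. The only edge of $G(X,\rho_k)_1$ is $(p,q)$. Each of $B_1(p)$ and $B_1(q)$ contains exactly $k+1$ points, so $\rho_k^Y(p,q)\leq1$ forces $Y$ to contain all $2k$ points.
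\end{proof}

Definition~\ref{defn:reconstruct} also makes sense for a \emph{configuration}, that is, a finite list of labelled points which may coincide and which are counted with multiplicity.

\begin{lem}\label{lem:perturb}
If a configuration $X'$ is a sufficiently small perturbation of a configuration $X$, then $\RR(X',k,s)\geq\RR(X,k,s)$.
\end{lem}

\begin{proof}
Regard $\Y$ as a family of sets of labels. If $|Y|>k$, then $\rho_k^Y(p,q)$ is a continuous function of the configuration. The condition in Observation~\ref{obs:paths} is thus obtained from non-strict inequalities between continuous functions by finitely many conjunctions and disjunctions. Hence the set of configurations that $\Y$ $k$-reconstructs is closed. There are finitely many families, so all those that fail for $X$ also fail near $X$.
\end{proof}

Consequently, we may assume general position when bounding $\RR_n$ from above, and we may use coincident points when bounding it from below.

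\section{Geometric constructions relative to a sphere}\label{sec:geometry}

In this section we identify a small set of points through which the inside and the outside of a sphere interact. As in \cite[Definition 3.1]{GS22}, let $\QQ(\epsilon)$ be the set of closed cubes of the standard grid with side length $\epsilon/(2\sqrt n)$. Each has diameter $\epsilon/2$.

We first find a ball that contains many points and has few points around it. The argument is standard, compare \cite{SW98,HarPeled11}.

\begin{lem}\label{lem:ball}
There is a constant $\kappa\geq 2^n$ with the following property. If $\sigma\geq2$ and $U\subset\R^n$ is a finite set with $|U|>\kappa\sigma$, then there exist $x\in\R^n$ and $r>0$ such that
\[
|U\cap B_r(x)|\geq\sigma\qquad\text{and}\qquad |U\cap B_{7r}(x)|\leq\kappa\sigma.
\]
\end{lem}

\begin{proof}
Choose $\kappa\geq2^n$ so that a ball of radius $7r$ meets at most $\kappa$ cubes of $\QQ(r/2)$. For large $r$, the set $U$ is covered by $2^n$ cubes of $\QQ(r)$. For small $r$, no cube contains two points of $U$. So there is a least integer power $r$ of $2$ such that some cube of $\QQ(r)$ contains at least $\sigma$ points of $U$. Take $x$ in this cube. The first inequality is clear, and the second follows from the minimality of $r$.
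\end{proof}

To handle distant points we use cones, as in \cite{Yao82}. Fix a partition of the unit sphere into $\tau=O(1)$ sets of diameter at most $1/2$. For each $x$ it induces a partition of $\R^n\setminus\{x\}$ into $\tau$ \emph{cones at $x$}. If $y$ and $z$ lie in the same cone and $d(z,x)\leq d(y,x)$, then moving $y$ radially to distance $d(z,x)$ from $x$ shows that
\begin{equation}\label{eqn:cone}
d(y,z)\leq d(y,x)-\tfrac12 d(z,x).
\end{equation}

\begin{defn}\label{defn:far}
Let $R>0$ and $\emptyset\neq A\subset B_R(x)$. A point $q\in X$ is \emph{far} if $d(q,x)>3R$. In each cone at $x$, we call \emph{selected} the $k$ far points with the smallest values of $d(\cdot,A)$, breaking ties arbitrarily. If a cone has fewer than $k$ far points, all of them are selected.
\end{defn}

\begin{lem}\label{lem:far}
Suppose that $q$ is far and not selected, and let $K$ be the set of selected points in its cone. Then $\diam(K\cup\{q\})<d(q,A)$. In particular, $\core_k(y)<d(q,A)$ for every $y\in K\cup\{q\}$.
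\end{lem}

\begin{proof}
Let $y,z\in K\cup\{q\}$ with $d(z,x)\leq d(y,x)$. By \eqref{eqn:cone},
\[
d(y,z)<d(y,x)-R\leq d(y,A)\leq d(q,A).
\]
The second assertion follows because $|K\cup\{q\}|=k+1$.
\end{proof}

For the rest of this section we fix a sphere $\Sigma$ with centre $x$ and radius $R$, and a number $0<\delta\leq R$. The two \emph{sides} of $\Sigma$ are $A=X\cap B_R(x)$ and $A^c=X\setminus A$. We assume that $|A|>k$, so that
\begin{equation}\label{eqn:inside}
\core_k(p)\leq2R\qquad\text{for all }p\in A.
\end{equation}

A \emph{scale} is a number $\epsilon\in\{\delta,2\delta,4\delta,\ldots\}$ with $\epsilon\leq4R$. For a scale $\epsilon$, a pair of cubes $S,T\in\QQ(\epsilon)$, possibly equal, is \emph{crossing} if $S_A$ and $T_{A^c}$ are non-empty and $d(S_A,T_{A^c})\leq2\epsilon$.

Suppose that $p\in A$ and that $q\in A^c$ is not far. Then $d(p,q)\leq4R$, so there is a least scale $\epsilon$ with $d(p,q)\leq2\epsilon$. We call it the \emph{scale of $(p,q)$}. It satisfies
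\begin{equation}\label{eqn:scale}
\epsilon=\delta\qquad\text{or}\qquad\epsilon<d(p,q),
\end{equation}
and any cubes $S\ni p$ and $T\ni q$ of $\QQ(\epsilon)$ form a crossing pair.

The next definition adapts the use of closest pairs between cells in algorithms for Euclidean minimum spanning trees and $\DBS$ \cite{AESW91,deBerg17}. Guard points placed around a sphere at a sequence of scales also appear in \cite{BH16}.

\begin{defn}\label{defn:seam}
The set $P\subset X$ of \emph{portals} consists of
\begin{enumerate}
\item the selected far points and, for each of them, one nearest point of $A$;
\item for every crossing pair $(S,T)$, the two points of one closest pair in $S_A\times T_{A^c}$;
\item for every crossing pair $(S,T)$ and each of the two sets $S_A$, $T_{A^c}$ that has at most $k$ points, all the points of that set and, for each of them, one nearest point of the other set.
\end{enumerate}
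The \emph{seam} of $\Sigma$ is
\[
Z=\big(X\cap B_{2\delta}(\Sigma)\big)\cup\bigcup_{p\in P}N_k[p].
\]
\end{defn}

\begin{lem}\label{lem:count}
We have $|P|=O(k(R/\delta)^{n-1})$, and hence
\[
|Z|\leq|X\cap B_{2\delta}(\Sigma)|+O\big(k^2(R/\delta)^{n-1}\big).
\]
\end{lem}

\begin{proof}
If $(S,T)$ is crossing at scale $\epsilon$, then $S\subset B_{3\epsilon}(\Sigma)$. This set has volume $O(\epsilon R^{n-1})$ because $\epsilon\leq4R$. So there are $O((R/\epsilon)^{n-1})$ choices for $S$, and then $O(1)$ choices for $T$. As $n\geq2$, the sum over all scales is $O((R/\delta)^{n-1})$. Each crossing pair contributes at most $4k+2$ portals, and there are at most $2\tau k$ portals of the first kind.
\end{proof}

We now show that the seam contains every neighbourhood that meets both sides.

\begin{lem}\label{lem:seam}
If $y,y'\in X$ lie on opposite sides and $d(y,y')\leq\max\{\delta,\core_k(y)\}$, then $N_k[y]\subset Z$.
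\end{lem}

\begin{proof}
If $\core_k(y)\leq\delta$, then $d(y,\Sigma)\leq\delta$ and so $N_k[y]\subset B_{2\delta}(\Sigma)$. Otherwise
\[
\core_k(y)>\delta\qquad\text{and}\qquad\core_k(y)\geq d(y,y'),
\]
and we show that $y$ is a portal.

If $y$ is far, then $\core_k(y)\geq d(y,A)$, so $y$ is selected by Lemma~\ref{lem:far}. Suppose that $y$ is not far. Then $y'$ is not far either, since otherwise $y\in A$ and $d(y,y')>2R$, contradicting \eqref{eqn:inside}. By \eqref{eqn:scale}, the scale $\epsilon$ of these two points satisfies $\epsilon<\core_k(y)$. Hence a cube of $\QQ(\epsilon)$ containing $y$ has at most $k$ points of $X$. This cube belongs to a crossing pair with a cube containing $y'$, so $y$ is a portal of the third kind.
\end{proof}

\section{Reconstructing \texorpdfstring{$\HDBS^*$}{HDBSCAN*} using seams}\label{sec:large}

In this section we treat pieces that are large compared with $k^2$. We first show that a dataset can be cut along a sphere, provided that both sides receive a copy of the seam. We then cut off one piece at a time.

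\begin{prop}\label{prop:cut}
In the setting of Definition~\ref{defn:seam}, the family $\Y=\{A\cup Z,\ A^c\cup Z\}$ $j$-reconstructs $X$ for every $j\leq k$.
\end{prop}

\begin{proof}
Call a pair $(p,q)$ \emph{exact} if $N_k[p]\cup N_k[q]$ is contained in one of the two pieces. By \eqref{eqn:exact}, an exact pair is an edge of $\F_j(\Y)$ with weight $\rho_j(p,q)$. Any pair of portals is exact. By Lemma~\ref{lem:seam}, each $N_k[y]$ is contained in the side of $y$ or in $Z$, so any pair of points on the same side is exact. By the same lemma, so is any pair on opposite sides at distance at most $\delta$.

It remains to verify the condition of Observation~\ref{obs:paths} for $p\in A$ and $q\in A^c$ with $d(p,q)>\delta$. We will find portals $p'\in A$ and $q'\in A^c$ such that
\begin{itemize}
\item $d(p',q')\leq d(p,q)$;
\item $p'=p$, or both $d(p,p')$ and $\core_k(p')$ are at most $d(p,q)$;
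\item $q'=q$, or both $d(q,q')$ and $\core_k(q')$ are at most $d(p,q)$.
\end{itemize}
Then, after repeated vertices are deleted, $p,p',q',q$ is a path of exact pairs. Since $\core_j\leq\core_k$, all of its weights are at most $\rho_j(p,q)$, as required.

First suppose that $q$ is far. Let $q'=q$ if $q$ is selected, and otherwise let $q'$ be a selected point in the cone of $q$. Let $p'$ be the nearest point of $A$ chosen for $q'$. Then $d(p',q')=d(q',A)\leq d(q,A)\leq d(p,q)$. The condition on $p'$ follows from \eqref{eqn:inside} and $d(p,p')\leq2R<d(p,q)$. The condition on $q'$ follows from Lemma~\ref{lem:far}.

Now suppose that $q$ is not far. Let $\epsilon$ be the scale of $(p,q)$ and take cubes $S\ni p$ and $T\ni q$ in $\QQ(\epsilon)$. By \eqref{eqn:scale}, both have diameter less than $d(p,q)$. Set $\hat S=S_A$ if $|S_A|>k$, and $\hat S=\{p\}$ otherwise. Define $\hat T$ in the same way from $T_{A^c}$ and $q$. Every $p'\in\hat S$ and $q'\in\hat T$ satisfy the last two conditions. In each of the four cases, Definition~\ref{defn:seam} provides a closest pair in $\hat S\times\hat T$ that consists of portals. It satisfies the first condition because $(p,q)\in\hat S\times\hat T$.
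\end{proof}

\begin{thm}\label{thm:large}
There is a constant $C_0\geq1$ such that the following holds for all $s\geq C_0k^2$. Every finite $X\subset\R^n$ has a family $\Y$ of pieces of at most $s$ points that $j$-reconstructs $X$ for all $j\leq k$ simultaneously, and
\[
\|\Y\|\leq\Big(1+O\big((k^2/s)^{1/n}\big)\Big)|X|.
\]
\end{thm}

\begin{proof}
Set $\sigma=\lfloor s/(2\kappa)\rfloor$, $t=\lceil(s/k^2)^{1/n}\rceil$ and $X_1=X$. If $C_0$ is large, then $\sigma\geq s/(4\kappa)>k$.

Suppose that $X_i$ has been defined. If $|X_i|\leq s$, we make it the last piece and stop. Otherwise, let $x$ and $r$ be given by Lemma~\ref{lem:ball} for $U=X_i$, and set $\delta=r/(5t)$. Consider the $t$ spheres with centre $x$ and radii $r+5l\delta$, for $0\leq l<t$. Their $2\delta$-neighbourhoods are disjoint and lie in $B_{2r}(x)$. So one of the spheres, say $\Sigma$ with radius $R$, satisfies
\[
|X_i\cap B_{2\delta}(\Sigma)|\leq\kappa\sigma/t\leq s/t.
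\]
Let $A_i=X_i\cap B_R(x)$, so that $\sigma\leq|A_i|\leq\kappa\sigma$. Let $Z_i$ be the seam of $\Sigma$ for the dataset $X_i$, with nearest neighbours taken in $X_i$. Since $R/\delta\leq10t$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eqn:seam_size}
|Z_i|\leq s/t+O(k^2t^{n-1})\leq C_1\,s\,(k^2/s)^{1/n},
\end{equation}
where $C_1$ does not depend on $C_0$. We take $C_0$ large enough that the right hand side is at most $\sigma/2$. Define
\[
Y_i=A_i\cup Z_i\qquad\text{and}\qquad X_{i+1}=(X_i\setminus A_i)\cup Z_i.
\]
Then
\[
|Y_i|\leq s,\qquad |X_{i+1}|\leq|X_i|-\sigma/2,\qquad |Y_i|+|X_{i+1}|=|X_i|+|Z_i|.
\]

The process therefore stops after at most $2|X|/\sigma=O(|X|/s)$ cuts. Let $\Y$ consist of the $Y_i$ and the last piece. By Proposition~\ref{prop:cut}, $\{Y_i,X_{i+1}\}$ $j$-reconstructs $X_i$, so $\Y$ $j$-reconstructs $X$ by Observation~\ref{obs:paths} and induction. Finally $\|\Y\|\leq|X|+\sum_i|Z_i|$, and \eqref{eqn:seam_size} gives the stated bound.
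\end{proof}

\begin{rmk}
This construction computes no clusters and no spanning trees. It counts points in cubes and shells, finds nearest points between prescribed sets, and finds the $k$ nearest neighbours of the portals. Over all the cuts, the number of portals is $O\big((k^2/s)^{1/n}|X|/k\big)$.
\end{rmk}

\section{Reconstructing \texorpdfstring{$\HDBS^*$}{HDBSCAN*} using neighbourhood covers}\label{sec:small}

When $s$ is smaller than $k^2$, a seam need not fit into one piece. We proceed instead in two steps:
\begin{itemize}
\item we construct a \emph{neighbourhood cover}, that is, a family of subsets of $X$ such that every $N_k[p]$ is contained in one of them;
\item we show that any neighbourhood cover can be completed to a reconstructing family of comparable total size.
\end{itemize}
Throughout this section $s\geq2k$. Until Theorem~\ref{thm:main}, we assume that $X$ is in general position: its pairwise distances are distinct, and the hyperplanes $H_y$ defined below are in general position.

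We use the shallow cutting theorem \cite{Matousek92}, in the following form. Consider $M$ non-vertical hyperplanes in general position in $\R^{D}$, and define the \emph{level} of a point as the number of hyperplanes passing strictly below it. For $1\leq\nu\leq M$ and $l\leq M$, the points of level at most $l$ can be covered by
\[
O\big(\nu^{\lfloor D/2\rfloor}(1+l\nu/M)^{\lceil D/2\rceil}\big)
\]
possibly unbounded simplices, the interior of each of which meets at most $M/\nu$ of the hyperplanes. The next lemma is a standard consequence.

\begin{lem}\label{lem:containers}
Let $U\subset X$ and $M=|U|$. There is a family of subsets of $U$, each with at most $s$ points and with total size $O(M\max\{1,M/s\}^{h-1})$, such that every $N_k[p]$ contained in $U$ is contained in a member of the family.
\end{lem}

\begin{proof}
If $M\leq s$, take $\{U\}$. If $s<4$, then $k=1$ and we take the neighbourhoods themselves. We may therefore assume that $4\leq s<M$, so that $k+1\leq3s/4$.

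To $y\in U$ associate the hyperplane $H_y=\{(z,\zeta)\in\R^n\times\R:\zeta=|y|^2-2\langle y,z\rangle\}$. Then $y$ lies in the open ball with centre $z$ and radius $r$ if and only if $H_y$ passes strictly below $(z,r^2-|z|^2)$. Apply the shallow cutting theorem with $D=n+1$, $l=k+1$ and $\nu=4M/s$. Since $\lfloor(n+1)/2\rfloor=h$, we obtain $O((M/s)^h)$ simplices.

For each simplex whose interior has a point of level at most $k+1$, take the set of $y$ such that $H_y$ passes strictly below some interior point. Such a hyperplane either passes strictly below the given point of low level or meets the interior. So the set has at most $k+1+s/4\leq s$ elements.

If $N_k[p]\subset U$, there is a ball centred at $p$ that meets $U$ exactly in $N_k[p]$ and has no point of $U$ on its boundary. The same is true of all nearby balls. The corresponding points of $\R^{n+1}$ form an open set of level $k+1$, which must meet the interior of a simplex. The set attached to that simplex contains $N_k[p]$.
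\end{proof}

For $n\geq3$, the bound obtained by taking $U=X$ is not linear in $|X|$. We therefore apply the lemma to blocks of a suitable intermediate size.

\begin{prop}\label{prop:cover}
Let $\lambda=\max\{1,k^2/s\}$. There is a neighbourhood cover of $X$ by sets of at most $s$ points with total size $O(\lambda^{1-1/h}|X|)$.
\end{prop}

\begin{proof}
Set $\sigma=\lceil s\lambda^{1/h}\rceil>k$ and $U_1=X$. While $|U_i|>\kappa\sigma$, let $x_i$ and $r_i$ be given by Lemma~\ref{lem:ball} for $U_i$, and set
\[
A_i=U_i\cap B_{r_i}(x_i),\qquad W_i=U_i\cap B_{7r_i}(x_i),\qquad U_{i+1}=U_i\setminus A_i.
\]
The \emph{blocks} are the sets $W_i$ and the last set $U_i$. Each has at most $\kappa\sigma$ points. Since $|W_i|\leq\kappa|A_i|$, their total size is at most $\kappa|X|$. Call a point \emph{exceptional} if, for some $i$, it is selected in the sense of Definition~\ref{defn:far} for $A_i\subset B_{r_i}(x_i)$. There are at most $\tau k|X|/\sigma$ exceptional points.

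We claim that, if $p$ is not exceptional, then $N_k[p]$ is contained in a block. If $N_k[p]$ meets no $A_i$, it lies in the last block. Otherwise let $i$ be least such that $N_k[p]$ meets $A_i$. Then $N_k[p]\subset U_i$ and $\core_k(p)\geq d(p,A_i)$. By Lemma~\ref{lem:far}, $p$ is not far, that is, $d(p,x_i)\leq3r_i$. As $|A_i|>k$, it follows that $\core_k(p)\leq4r_i$, and so $N_k[p]\subset W_i$.

Apply Lemma~\ref{lem:containers} to every block, and add the set $N_k[p]$ for every exceptional $p$. This gives a neighbourhood cover of total size
\[
O\big(|X|(\sigma/s)^{h-1}+|X|k^2/\sigma\big)=O(\lambda^{1-1/h}|X|).\qedhere
\]
\end{proof}

A neighbourhood cover determines the core distances, but it may miss the edges along which clusters merge. Adding a piece for each edge of a minimum spanning tree could cost about $2k|X|$ points. We now show that far fewer edges are missing. The proof combines a step of Bor\r{u}vka's algorithm with a packing argument of Besicovitch type.

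\begin{prop}\label{prop:glue}
Any neighbourhood cover $\Y$ of $X$ can be extended to a family that $k$-reconstructs $X$ by adding at most $\tau\|\Y\|/(k+1)$ sets of at most $2k$ points each.
\end{prop}

\begin{proof}
Order $X$ so that $\core_k$ is non-decreasing. For each $p$, choose a member of $\Y$ containing $N_k[p]$ and call it the \emph{home} of $p$. If there is an earlier point $q$ with the same home and with $d(p,q)\leq\core_k(p)$, choose one such $q$ as the \emph{parent} of $p$. Otherwise call $p$ a \emph{root}. This defines a forest on $X$ with one tree for each root. By \eqref{eqn:exact}, the edge from $p$ to its parent has weight $\core_k(p)$ in $\F_k(\Y)$. Therefore
\begin{equation}\label{eqn:root}
p\text{ is connected to its root in }\F_k(\Y)_\alpha\text{ whenever }\alpha\geq\core_k(p).
\end{equation}

We next count the roots. Distinct roots $p,q$ with the same home $Y$ satisfy $d(p,q)>\max\{\core_k(p),\core_k(q)\}$. If $y\in N_k[p]\cap N_k[q]$, then $d(p,q)>\max\{d(p,y),d(q,y)\}$. So $y\notin\{p,q\}$ and, by \eqref{eqn:cone}, $p$ and $q$ lie in different cones at $y$. Hence each $y\in Y$ belongs to $N_k[p]$ for at most $\tau$ roots $p$ with home $Y$. These neighbourhoods are subsets of $Y$ of size $k+1$, so at most $\tau|Y|/(k+1)$ roots have home $Y$.

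Now go through all pairs $(p,q)$ in non-decreasing order of $\rho_k$. Declare $(p,q)$ a \emph{bridge} if $p$ and $q$ are not connected by the forest and the previous bridges. There are fewer bridges than roots. For each bridge, add a piece $Y$ consisting of $p$, $q$, any $k-1$ points of $N_k[p]\setminus\{p,q\}$ and any $k-1$ points of $N_k[q]\setminus\{p,q\}$. Each of $p$ and $q$ has $k$ other points of $Y$ within distance $\rho_k(p,q)$, so $\rho_k^Y(p,q)=\rho_k(p,q)$.

Finally, let $p\neq q\in X$ and $\alpha=\rho_k(p,q)$. Once this pair has been processed, $p$ and $q$ are joined by a path made of bridges of weight at most $\alpha$ and of paths in the forest. Each end of a maximal forest subpath is $p$, $q$ or an end of one of these bridges, and so has core distance at most $\alpha$. By \eqref{eqn:root}, the subpath can be replaced by a walk through the root of its tree with all weights at most $\alpha$. Observation~\ref{obs:paths} completes the proof.
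\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $n\geq2$, $k\geq1$ and $s\geq2k$. Every finite $X\subset\R^n$ is $k$-reconstructed by a family $\Y$ of pieces of at most $s$ points with
\[
\frac{\|\Y\|}{|X|}-1=
\begin{cases}
O\big((k^2/s)^{1/n}\big) & \text{if } s\geq k^2,\\[2pt]
O\big((k^2/s)^{1-1/\lceil n/2\rceil}\big) & \text{if } s\leq k^2.
\end{cases}
\]
\end{thm}

\begin{proof}
For $s\geq C_0k^2$ this is Theorem~\ref{thm:large}. Otherwise, by Lemma~\ref{lem:perturb}, we may assume that $X$ is in general position. Apply Proposition~\ref{prop:glue} to the cover from Proposition~\ref{prop:cover}. The total size is multiplied by at most $1+2\tau$, so the redundancy is $O(\lambda^{1-1/h})$. This is the required bound for $s\leq k^2$. For $k^2\leq s<C_0k^2$ it is $O(1)$, which suffices because $(k^2/s)^{1/n}>C_0^{-1/n}$.
\end{proof}

\begin{rmk}
Finding the bridges is a spanning tree computation, but it does not have to be carried out on all of $X$. One can first apply Theorem~\ref{thm:large} with pieces of size $\lceil C_0k^2\rceil$, and then apply this section to each piece independently. By Observation~\ref{obs:paths} the result $k$-reconstructs $X$, and the bound changes only by a constant factor.

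Note also that, for the families in both theorems, $\core_k(p)$ is the minimum of $\core_k^Y(p)$ over the pieces containing $p$. This follows from Lemma~\ref{lem:seam} at each cut, and from the definition of a neighbourhood cover. So the pieces also distinguish noise from $\DBS^*$ clusters with a single point.
\end{rmk}

\section{Example: a grid of expanders}\label{sec:grid}

In this section we show that the term $(k^2/s)^{1/n}$ is necessary, and that in the plane the bound for $s\leq k^2$ cannot be improved. We construct a graph $\Gamma$ that is expensive to cut, and then a configuration in which each vertex of $\Gamma$ is an \emph{atom} of about $k/2$ coincident points. Additional single points, called \emph{probes}, force adjacent atoms to share a piece.

\subsection{Building the graph}

For a set $S$ of vertices in a graph, let $\partial S$ be the set of edges with exactly one end in $S$. We use two known facts.
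\begin{itemize}
\item There is an absolute constant $c>0$ such that, for all large $m$, some $4$-regular graph on $m$ vertices satisfies $|\partial W|\geq c|W|$ whenever $|W|\leq m/2$ \cite{Bollobas88}.
\item In the grid graph on $\{0,\ldots,L-1\}^n$, we have $|\partial W|\geq|W|^{1-1/n}$ whenever $|W|\leq L^n/2$ \cite{BL91}.
\end{itemize}

Take a graph as in the first statement, and let $v_1,\ldots,v_\ell$ be an Euler circuit of it, where $\ell=2m+1$ and $v_\ell=v_1$. If the vertex $v_i$ has occurred earlier in this list, let $\pi(i)<i$ be the index of its latest earlier occurrence. Define a graph $\Gamma_0$ on the $2\ell$ symbols $i^-,i^+$, for $1\leq i\leq\ell$, as follows:
\begin{enumerate}
\item[(a)] join $i^+$ to $(i+1)^-$ for every $i<\ell$;
\item[(b)] whenever $\pi(i)$ is defined, join each pair among $i^-,i^+,\pi(i)^-,\pi(i)^+$.
\end{enumerate}
To obtain $\Gamma$, take a copy of $\Gamma_0$ for each $z\in\{0,\ldots,L-1\}^n$ and, for each pair of neighbouring copies $z$ and $z+e_j$,
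\begin{enumerate}
\item[(c)] join the two copies of $i^-$, and the two copies of $i^+$, for every $i>m$ if $z_j$ is even, and for every $i\leq m$ if $z_j$ is odd.
\end{enumerate}
All degrees in $\Gamma$ are $O(1)$.

\begin{lem}\label{lem:iso}
If $S\subset V(\Gamma)$ and $0<|S|\leq\ell L^n/2$, then
\[
|\partial S|=\Omega\big(|S|\min\{1,(m/|S|)^{1/n}\}\big).
\]
\end{lem}

\begin{proof}
We use twice that, in a graph of bounded degree, $|S\triangle S'|=O(|\partial S|)$ implies $|\partial S'|=O(|\partial S|)$.

First let $S\subset V(\Gamma_0)$ with $|S|\leq\ell$. Group the symbols $i^\pm$ into classes according to the vertex $v_i$. Each class has four or six elements and is connected by (b). Let $S'$ be the union of the classes contained in $S$, and let $W$ be the corresponding set of vertices of the $4$-regular graph. Each class that is split by $S$ contains an edge of $\partial S$, so $|S\setminus S'|\leq6|\partial S|$. Also $4|W|\leq2m+1$, so $|W|\leq m/2$. By (a), $|\partial S'|\geq|\partial W|\geq c|S'|/6$. Hence $|S|=O(|\partial S|)$ in $\Gamma_0$.

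Now let $S$ be as in the statement. Let $W$ be the set of $z$ whose copy has more than $\ell$ vertices in $S$, and let $S'$ be the union of these copies. Applying the previous paragraph in each copy, to $S$ or to its complement, gives $|S\triangle S'|=O(|\partial S|)$. If $|S\triangle S'|\geq|S|/2$, we are done. Otherwise $|S|/(4\ell)\leq|W|\leq L^n/2$. Neighbouring copies are joined by at least $2m$ edges, so
\[
|\partial S'|\geq2m|W|^{1-1/n}=\Omega\big(m^{1/n}|S|^{1-1/n}\big).
\]
Since $|\partial S'|=O(|\partial S|)$, the result follows.
\end{proof}

\subsection{Placing the points}

Let $u=(1,\ldots,1)/\sqrt n$, and let $w$ be a unit vector orthogonal to $u$. Set
\[
t_i=100^{\,i-\ell-1},\qquad\eta=t_1/100,\qquad[\xi,\zeta]=(\xi-2t_m)u+\zeta w.
\]
Inside the cube $[-1,1]^n$, represent $i^\pm$ by an atom of $a=\lfloor k/2\rfloor+1$ points at $[t_i\pm\eta,0]$. All atoms lie on the line $\R u$, on its positive half if $i>m$ and on its negative half if $i\leq m$. We add the following probes:
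\begin{enumerate}
\item[(a)] the point $[(t_i+t_{i+1})/2,\,1/2]$, for every $i<\ell$;
\item[(b)] the points $p_i=[t_{\pi(i)},\,0.9t_i]$ and $q_i=[0.8t_i,\,0.6t_i]$, whenever $\pi(i)$ is defined.
\end{enumerate}
For each $z\in\{0,\ldots,L-1\}^n$, copy the cube and its contents by the map
\[
(x_j)_{j}\mapsto(2z_j+(-1)^{z_j}x_j)_j.
\]
Neighbouring cubes are then mirror images in their common facet. Finally we add
\begin{enumerate}
\item[(c)] for every edge of $\Gamma$ of type (c), a probe in the relative interior of the common facet whose orthogonal projections onto the two lines of atoms are the two ends of the edge.
\end{enumerate}
To see that this is possible, note that the common facet of the cubes $z$ and $z+e_j$ is the image of $\{x_j=(-1)^{z_j}\}$ under both maps. If $z_j$ is even, the atom in question is at $\beta u$ with $0<\beta<1$. Take $x_j=1$ and all other coordinates equal to $(\beta\sqrt n-1)/(n-1)\in(-1,1)$. The odd case is symmetric.

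Call the resulting configuration $X$. Each cube contains $O(m)$ probes. We choose $m=\lfloor c_0k\rfloor$, with the constant $c_0>0$ so small that every ball of radius $\sqrt n$ contains at most $k/20$ probes. We assume that $k\geq10$ is large enough for the $4$-regular graph to exist. We say that a piece \emph{holds} an atom if it contains at least $3a/4$ of its points.

\begin{lem}\label{lem:hold}
If $\Y$ $k$-reconstructs $X$, then for every edge of $\Gamma$ some piece holds both ends.
\end{lem}

\begin{proof}
Suppose that $p$ is a probe, $\alpha\leq\sqrt n$, and $B_\alpha(p)$ contains exactly two atoms. Then $\core_k(p)\leq\alpha$, since $2a>k$. Moreover,
\begin{equation}\label{eqn:hold}
p\in Y\text{ and }\core_k^Y(p)\leq\alpha\quad\Longrightarrow\quad Y\text{ holds both atoms},
\end{equation}
because $Y$ must contain at least $k+1-k/20-a\geq9k/20\geq3a/4$ points of each.

First consider an edge of type (a) or (c), and let $p$ be its probe. For a point in the interior of a cube, the unique nearest copy of any given atom is the copy in that cube. For a point in the relative interior of a common facet, the nearest copies are those in the two adjacent cubes. Both facts can be checked one coordinate at a time. It follows that the atoms nearest to $p$ are exactly the two ends of the edge. Their distance $\alpha$ from $p$ lies in $[1/2,\sqrt n]$. Every point of an atom has core distance at most $2\eta<\alpha$, so $p$ is not isolated in $G(X,\rho_k)_\alpha$. Hence it is not isolated in $\F_k(\Y)_\alpha$, and some piece satisfies the hypothesis of \eqref{eqn:hold}.

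Now consider the edges of type (b) given by an index $i$ in one of the cubes. Write $t=t_i\leq1/100$ and
\[
\alpha=\sqrt{(0.9t)^2+\eta^2}\in(0.9t,\,0.91t).
\]
The ball $B_\alpha(p_i)$ lies inside this cube and meets its line of atoms in the segment from $\pi(i)^-$ to $\pi(i)^+$. So it contains exactly these two atoms. Also,
\[
d(q_i,i^\pm)<0.64t\qquad\text{and}\qquad d(p_i,q_i)\leq\sqrt{0.8^2+0.3^2}\,t<0.86t.
\]
Let $D$ consist of $q_i$ and the atoms $i^\pm$. The points of $D$ are at distance between $0.99t$ and $1.01t$ from $[0,0]$. The atoms and probes of type (b) with smaller index in this cube are within $0.02t$ of $[0,0]$. Every other point of $X\setminus(D\cup\{p_i\})$ is at distance at least $50t$ from $[0,0]$.

Consequently, $B_\alpha(q_i)$ contains exactly the two atoms $i^\pm$, and $(p_i,q_i)$ is the unique edge of $G(X,\rho_k)_\alpha$ that leaves $D$. It must therefore be an edge of $\F_k(\Y)_\alpha$, so $\rho_k^Y(p_i,q_i)\leq\alpha$ for some piece $Y$. By \eqref{eqn:hold}, applied to $p_i$ and to $q_i$, this piece holds all four atoms.
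\end{proof}

\begin{thm}\label{thm:lower1}
For every $n\geq2$ there is $k_0$ such that, for all $k\geq k_0$ and $s\geq2k$,
\[
\RR_n(k,s)=\Omega\big(\min\{1,(k^2/s)^{1/n}\}\big).
\]
\end{thm}

\begin{proof}
Take any $L$ with $\ell L^n/2\geq3s/k$, and let $\Y$ $k$-reconstruct $X$ with pieces of at most $s$ points. Let $S_Y$ be the set of atoms held by $Y$. Then $|S_Y|\leq4s/(3a)\leq3s/k$, and by Lemma~\ref{lem:hold} the sets $S_Y$ cover $V(\Gamma)$.

Every point of $X$ lies in some piece. So an atom held by $\nu\geq2$ pieces contributes at least $(3\nu/4-1)a\geq\nu a/4$ to $\|\Y\|-|X|$. If an edge belongs to $\partial S_Y$, then by Lemma~\ref{lem:hold} its end in $S_Y$ is also held by a second piece. Since the degrees of $\Gamma$ are bounded, Lemma~\ref{lem:iso} gives
\[
\|\Y\|-|X|=\Omega\Big(a\sum_{Y\in\Y}|\partial S_Y|\Big)
=\Omega\Big(a\,|V(\Gamma)|\min\{1,(mk/s)^{1/n}\}\Big).
\]
We have $m=\Theta(k)$ and $|X|=O(a|V(\Gamma)|)$, which gives the bound for $\RR(X,k,s)$. By Lemma~\ref{lem:perturb}, it also holds for a nearby set of distinct points.
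\end{proof}

\section{Example: points on skew lines}\label{sec:lines}

We now take $n\geq3$ and $2k\leq s\leq k^2$, and show that the redundancy must grow as $s$ decreases. We place atoms on $h$ skew lines, as in the classical examples of Delaunay triangulations of large complexity. Any choice of one atom from each line can then be cut out by a ball. Only $O(k)$ probes can be placed between the lines before they become one another's nearest neighbours, so we need a short list of choices that is hard to cover.

Write $[m]=\{1,\ldots,m\}$. A \emph{$t$-box} is a product of $h$ subsets of $[m]$, each of size $t$.

\begin{lem}\label{lem:tuples}
Let $b,t,y$ be positive integers and $m=yt$. Suppose that
\begin{equation}\label{eqn:tuples}
(yt)^h\leq b\qquad\text{or}\qquad ht\,y^h\log_2(ey)\leq b.
\end{equation}
Then there is a non-empty list of at most $b$ elements of $[m]^h$, with repetitions allowed, such that each $t$-box contains at most a fraction $6y^{-h}$ of the list.
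\end{lem}

\begin{proof}
In the first case take all of $[m]^h$. In the second, choose $b$ elements independently and uniformly at random. The number in a given box has mean $\mu=by^{-h}$ and, by the Chernoff bound, exceeds $6\mu$ with probability at most $2^{-6\mu}$. There are $\binom{m}{t}^h\leq(ey)^{ht}\leq2^\mu$ boxes, so a suitable list exists.
\end{proof}

\begin{thm}\label{thm:lower2}
For every $n\geq3$ there is $k_0$ such that, for all $k\geq k_0$ and $2k\leq s\leq k^2$,
\[
\RR_n(k,s)=\Omega\Big(\Big(\frac{k^2}{s\Lambda}\Big)^{1-1/h}\Big),\qquad\text{where }\Lambda=\min\big\{\log_2(2k^2/s),\ (s/k)^{h-1}\big\}.
\]
\end{thm}

\begin{proof}
We may assume that $k\geq4h^2$. Set
\[
a=\lceil k/h\rceil,\qquad b=\lfloor k/(4h)\rfloor,\qquad t=\lceil2hs/k\rceil,\qquad y=\big\lfloor c_1\big(k^2/(s\Lambda)\big)^{1/h}\big\rfloor.
\]
We have $b/t=\Theta(k^2/s)$ and $b/t^h=\Theta\big((k^2/s)(k/s)^{h-1}\big)$. So we can fix the constant $c_1>0$ small enough that \eqref{eqn:tuples} holds whenever $y\geq1$. If $y$ is below any fixed constant, the claim follows from Theorem~\ref{thm:lower1}. We therefore assume that $y$ is large, set $m=yt$, and take the list from Lemma~\ref{lem:tuples}.

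We work in $\R^{h-1}\times\R^h\subset\R^n$. Let $v_1,\ldots,v_h\in\R^{h-1}$ be unit vectors forming a regular simplex centred at the origin, and let $\eta>0$ be small. For $l\in[h]$ and $i\in[m]$, place an atom $(l,i)$ of $a$ points at $(v_l,\eta ie_l)$. Each of the $h$ lines carries $ma>k$ points, so these points have core distance at most $m\eta$.

For each tuple $I=(i_1,\ldots,i_h)$ in the list, place a probe at $p_I=(w_I,\eta I)$. Here $w_I$ is chosen so that $2\langle w_I,v_l\rangle+\eta^2i_l^2$ does not depend on $l$. There is a unique such $w_I$, and it tends to $0$ with $\eta$, because $w\mapsto(\langle w,v_l\rangle)_l$ is an isomorphism onto the vectors with coordinate sum zero. The squared distance from $p_I$ to the atom $(l,i)$ is
\[
|w_I|^2+1+\eta^2|I|^2-\big(2\langle w_I,v_l\rangle+\eta^2i_l^2\big)+\eta^2(i-i_l)^2=\alpha_I^2+\eta^2(i-i_l)^2,
\]
where $\alpha_I$ does not depend on $(l,i)$ and tends to $1$ as $\eta\to0$. Fix $\eta$ so that $\alpha_I>m\eta$ for all $I$, and call the configuration $X$. Note that $|X|\leq hma+b=O(ys)$.

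The ball $B_{\alpha_I}(p_I)$ contains exactly the $h$ atoms $(l,i_l)$, and $ha\geq k$. So $p_I$ is not isolated in $G(X,\rho_k)_{\alpha_I}$. If $\Y$ $k$-reconstructs $X$ with pieces of at most $s$ points, then some piece $Y\ni p_I$ has $\core_k^Y(p_I)\leq\alpha_I$. This piece contains at least
\[
k-b-(h-1)a\geq\frac{3k}{4h}-(h-1)\geq\frac{k}{2h}
\]
points of each of these $h$ atoms. A piece can contain that many points of at most $t$ atoms, so the tuples that it serves lie in a single $t$-box. Hence there are at least $y^h/6$ pieces. This remains true after uniting small pieces as described after Observation~\ref{obs:paths}, and therefore
\[
2\|\Y\|/s+1\geq y^h/6.
\]
For large $y$ we obtain $\RR(X,k,s)=\Omega(y^{h-1})$. Lemma~\ref{lem:perturb} completes the proof.
\end{proof}

For $s=O(k)$ we have $\Lambda=O(1)$, so Theorems~\ref{thm:main} and~\ref{thm:lower2} give $\RR_n(k,s)=\Theta(k^{1-1/\lceil n/2\rceil})$.

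\subsection{Final remarks}

For large $k$, the order of $\RR_n(k,s)$ is left open only when $n\geq3$ and both $s/k$ and $k^2/s$ are unbounded. We do not know whether the logarithm in Theorem~\ref{thm:lower2} can be removed there.

Our lower bounds concern reconstructions in the sense of Definition~\ref{defn:reconstruct}, where each piece is treated as an independent dataset. They do not apply to algorithms that pass core distances from one piece to another. Our upper bounds control the size and overlap of the pieces. We have not optimised the constants or the time needed to find the pieces, and it would be interesting to measure the seams of real datasets such as the one in \cite{GS22}.

\end{document}
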